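\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\uu}{{\bf u}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\vol}{{\rm vol}}

\begin{document}

\title{\LARGE \bf Learning a Task Faster with Less Information:\\ A Cube Law for Cooperative Learning on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cooperative learning model of De Pasquale and Valcher, agents appraise each other in proportion to expertise and move up towards the resulting weighted average. We study how long this takes when each agent observes only its neighbors in a network. Consider $N$ agents whose appraisal and learning coefficients are bounded away from zero, and let $T(\theta)$, $\theta\le 1/2$, be the worst-case time until all of them reach a fraction $\theta$ of the best initial expertise. With full information, $T(\theta)$ is of order $1+N\theta^2$. On unweighted undirected expanders of bounded degree, it is of order $N\theta^3+\log N$. At $\theta=N^{-1/3}$, removing almost all observations thus reduces the time from order $N^{1/3}$ to order $\log N$. The exponent $3$ is optimal for undirected networks: on every connected one, whatever its degrees and weights, $T(\theta)$ is at least of order $H\theta^3$, where $H\ge N/2$ is the maximal hitting time of the random walk. In the unweighted bounded-degree case this bound is attained up to an additive mixing term. A directed network can violate it.
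\end{abstract}

\section{Introduction}

The theory of Transactive Memory Systems (TMS) holds that a group whose members know who is good at what gives each of them efficient access to the knowledge of the others \cite{Wegner}. Mathematical models of this idea have mostly described how mutual appraisals lead to a good division of labor among agents with fixed skills \cite{Huang,Mei}. De Pasquale and Valcher \cite{DPV} let the skills evolve as well. In their model, appraisals track the shares of the total expertise, and an agent improves whenever it is below the average that it perceives. They prove that, if nobody is stubborn, everybody converges to the level of the best member. They give no convergence time, and they single out as a limitation the assumption that every agent observes all the others.

Two questions follow: how efficient is access to the knowledge of the team, and how much efficiency is lost when information is local? In this paper we show that, when skills are widely dispersed, local information can be a large gain, and we determine the largest gain that reciprocal observation can provide.

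Let $T(\theta)$, $\theta\le1/2$, be the worst-case time until each of the $N$ agents has a fraction $\theta$ of the best initial expertise. For appraisal and learning coefficients bounded away from zero, and for connected networks, we prove the following.

\begin{center}
\begin{tabular}{ll}
\hline
Observation network & Learning time\\
\hline
complete (the model of \cite{DPV}) & $T(\theta)\asymp 1+N\theta^2$\\
undirected, any degrees and weights & $T(\theta)\ge cH\theta^3\ge cN\theta^3/2$\\
undirected, unweighted, bounded degree & $T(\theta)\le C(H\theta^3+\tau\log(1/\theta))$\\
as above, and an expander & $T(\theta)\asymp N\theta^3+\log N$\\
directed de Bruijn graph & $T(N^{-0.29})\le C\log N$\\
\hline
\end{tabular}
\end{center}

\noindent Here $H$ is the maximal hitting time and $1/\tau$ is the algebraic connectivity. Once $N\theta^3\ge\log N$, bounded-degree expanders are therefore optimal among all undirected networks, up to a constant, and they beat full information by a factor of order $1/\theta$. We prove the first four lines for appraisals proportional to any power $\beta>0$ of the expertise. The exponents $2$ and $3$ then become $1+\beta$ and $1+2\beta$.

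The reason for the two exponents can be described informally. A fully informed team at level $\theta$ gives a lone expert a weight of about $1/(N\theta)$, so it needs about $N\theta^2$ steps to double its level. Under local information, the drift of the expertise $y_i$ is proportional to a sum of antisymmetric terms $y_iy_j(y_j-y_i)$. If neighbors have comparable skills, such a term is comparable to $y_j^3-y_i^3$, so it is the cube of the expertise that diffuses. The obstacles to a proof are that appraisals have memory and that the dynamics is not order preserving: when a weak neighbor improves, the perceived average may fall. Our upper bound rests on a flux inequality for truncated cubes. Our lower bound obtains a slow initial condition from Brouwer's theorem and an energy estimate.

Sparse networks are known to help groups in other settings, where they prevent premature agreement on a poor alternative \cite{BG,Derex,Lazer,Zollman}. In that literature slower diffusion pays off through better exploration. Here there is nothing to explore, and sparsity accelerates the diffusion itself. The closest precedent we know for the mechanism comes from Monte Carlo methods. Zanella \cite{Zanella} observes that a kernel tilted by a fixed density $\pi$ has invariant measure close to $\pi$ for global moves and close to $\pi^2$ for local ones. The same product structure appears in degree-weighted DeGroot learning \cite{Cheng}. In both works the weights do not evolve. Convergence of averaging inequalities is surveyed in \cite{PCC}, and sharp convergence times for $\ell^p$ averaging, whose updates are order preserving, are obtained in \cite{ANP,Gan}. We are not aware of published bounds on the learning time of the model in \cite{DPV}.

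{\bf Notation}.\ We write $x_+=\max\{x,0\}$ and $x\wedge x'=\min\{x,x'\}$. These operations, as well as powers and inequalities, act on vectors entrywise, and ${\bf 1}_N$ is the vector of all ones. The symbol $\asymp$ denotes equality up to positive factors that do not depend on $N$ or $\theta$.

Let $\A=[a_{ij}]\in{\mathbb R}_+^{N\times N}$, $N\ge2$, be symmetric and irreducible. Set
$$d_i=\sum_ja_{ij},\qquad \vol=\sum_id_i,\qquad \E(\x)=\sum_{i<j}a_{ij}(x_i-x_j)^2 .$$
Let $1/\tau$ be the smallest positive eigenvalue of the Laplacian ${\rm diag}(d_i)-\A$. Let $h_{ij}$ be the expected time to reach $j$ from $i$ for the random walk with transition probabilities $a_{ij}/d_i$, with $h_{ii}=0$, and let $H=\max_{i,j}h_{ij}$. We use three standard facts:
\begin{align}
&\|\x\|_2^2\le2\tau\E(\x)\quad\text{if at least half of the entries of $\x$ vanish},\label{poinc}\\
&\max_{\E(\x)>0}\frac{(x_i-x_j)^2}{\E(\x)}=\frac{h_{ij}+h_{ji}}{\vol},\label{commute}\\
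&\sum_id_ih_{io}\ge\frac{H\,\vol}{2}\quad\text{for some vertex $o$}.\label{target}
\end{align}
The first holds because the component of such an $\x$ along ${\bf 1}_N$ has squared norm at most $\|\x\|_2^2/2$. The second combines the Dirichlet principle for the effective resistance with the commute time identity \cite{AF,LP}. The third is \cite[Lemma 10.2]{LP}. Moreover,
\begin{equation}
N/2\le H\le 2\tau\,\vol.\label{Hbounds}
\end{equation}
Indeed, a walk first visits the other $N-1$ vertices at distinct positive times, and the left side of \eqref{commute} is at most $2\tau$.

\section{The Cooperative Learning Model with Local Information}

Let $y_i(t)$ be the expertise of agent $i\in\{1,\dots,N\}$ at time $t$, and let $m_{ij}(t)$ be its appraisal of agent $j$. The observation network is an irreducible matrix $\A\in{\mathbb R}_+^{N\times N}$ with positive diagonal, where $a_{ij}>0$ means that $i$ observes $j$. Fix $\beta>0$ and, for a positive vector $\y$, define the row stochastic matrix $Q(\y)$ by
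$$q_{ij}(\y)=\frac{a_{ij}y_j^\beta}{\sum_ka_{ik}y_k^\beta}.$$
With $\Lambda={\rm diag}(\lambda_i)$ and $L={\rm diag}(\ell_i)$, the model is
\begin{align}
M(t+1)&=(I_N-\Lambda)M(t)+\Lambda Q(\y(t)),\label{M}\\
\y(t+1)&=\y(t)+L\big(M(t)\y(t)-\y(t)\big)_+.\label{Y}
\end{align}
For $\beta=1$ and $\A={\bf 1}_N{\bf 1}_N^\top$ this is exactly the model of \cite{DPV}. Throughout the paper,
$$p:=1+2\beta.$$

\textbf{Assumption 1} [\textit{Initial conditions}]. $\y(0)\in(0,1]^N$, the matrix $M(0)$ is row stochastic, and $m_{ij}(0)=0$ whenever $a_{ij}=0$.

\textbf{Assumption 2} [\textit{Responsive agents}]. There is $\nu>0$ such that $\lambda_i,\ell_i\in[\nu,1]$ for every $i$.
\smallskip

For $\theta\in(0,1/2]$, the {\em learning time} $T(\theta)$ is the least integer $t$ such that
$$\min_iy_i(t)\ge\theta\max_iy_i(0)$$
for all initial conditions satisfying Assumption 1. It is at least $1$ and is nondecreasing in $\theta$. Multiplying $\y(0)$ by a positive constant multiplies $\y(t)$ by that constant and leaves $M(t)$ unchanged, so we may rescale expertise freely. Our lower bounds on $T(\theta)$ all hold for the unprejudiced choice $M(0)=Q(\y(0))$.

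We denote by ${\bf r}(t)=M(t)\y(t)$ the vector of perceived averages, and we set ${\bf f}(\y)=Q(\y)\y$. The map ${\bf f}$ is not monotone. For example, for $\beta=1$ an agent observing the levels $1$ and $x$ with equal weights $a_{ij}$ obtains $(1+x^2)/(1+x)$, which decreases for $x<\sqrt2-1$. The following weaker properties do hold.

\begin{lemma}\label{basic}
Under Assumptions 1 and 2, for every $i$ and $t\ge0$:
\begin{itemize}
\item[i)] $y_i(t)\le y_i(t+1)\le\max_ky_k(0)$;
\item[ii)] $r_i(t+1)\ge(1-\lambda_i)r_i(t)+\lambda_if_i(\y(t))$;
\item[iii)] $f_i(\y\wedge Y)\le f_i(\y)$ for every positive vector $\y$ and every $Y>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{M}, every $M(t)$ is row stochastic, and i) follows as in \cite{DPV}. Hence ${\bf r}(t+1)\ge M(t+1)\y(t)$, which is ii). For iii), let $\rho=f_i(\y\wedge Y)\le Y$. The function $x^\beta(x-\rho)$ increases on $[\rho,\infty)$, so
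$$\sum_ja_{ij}y_j^\beta(y_j-\rho)\ge\sum_ja_{ij}(y_j\wedge Y)^\beta\big((y_j\wedge Y)-\rho\big)=0 .$$
\end{proof}

\begin{lemma}\label{drift}
Let Assumptions 1 and 2 hold. Let $S$ be a set of agents, $\underline y(t)=\min_{i\in S}y_i(t)$, and $Y,\eta>0$. Suppose that $f_i(\y(t))\ge\underline y(t)+\eta$ for all $i\in S$ and all $t\ge t_0$ with $\underline y(t)<Y$. Then $\underline y(t_0+n)\ge Y$ for $n=\lceil(1+2Y/\eta)/\nu\rceil$.
\end{lemma}

\begin{proof}
Otherwise the hypothesis applies up to time $t_0+n$. Using $y_i(t+1)\ge(1-\ell_i)y_i(t)+\ell_ir_i(t)$ and Lemma \ref{basic} ii), induction on $k\le n$ gives
$$r_i(t_0+k)\ge\nu k\eta/2,\qquad y_i(t_0+k)\ge(\nu k-1)\eta/2,\qquad i\in S.$$
For $k=n$ the last bound is at least $Y$, a contradiction.
\end{proof}

\section{Learning time when all agents are fully informed}

We first compute the benchmark against which local information will be measured.

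\begin{proposition}\label{full}
Under Assumptions 1 and 2, if $\A={\bf 1}_N{\bf 1}_N^\top$, then for all $\theta\in(0,1/2]$
$$N(\theta/2)^{1+\beta}\le T(\theta)\le C(1+N\theta^{1+\beta}),$$
where $C$ depends only on $\beta$ and $\nu$.
\end{proposition}

\begin{proof}
Take $\y(0)=(1,\theta/2,\dots,\theta/2)^\top$ and $M(0)=Q(\y(0))$. Then $m_{i1}(t)\le N^{-1}(\theta/2)^{-\beta}$ for all $i$ and $t$. The quantity $\max_{i\ne1}y_i(t)$ grows by at most this amount per step, which gives the lower bound.

For the upper bound, normalize $\max_iy_i=1$ and suppose that $\underline y=\min_iy_i<\theta$. All entries of ${\bf f}(\y)$ have the same value $f$, and $\sum_jy_j^\beta(y_j-f)=0$ implies
$$1-f\le\sum_{j:\,y_j<f}y_j^\beta(f-y_j)\le Nf^\beta(f-\underline y).$$
If $f\ge3\theta/2$, then $f-\underline y\ge\theta/2$. Otherwise $f\le3/4$, and $f-\underline y\ge(4N)^{-1}(3\theta/2)^{-\beta}$. Apply Lemma \ref{drift} to the whole team, with $Y=\theta$ and with $\eta$ the smaller of these two bounds.
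\end{proof}

\section{Learning time when each agent observes few team mates}

In this section we add two assumptions.

\textbf{Assumption 3} [\textit{Reciprocal observation}]. $\A=\A^\top$.

\textbf{Assumption 4} [\textit{Bounded degree}]. $\A\in\{0,1\}^{N\times N}$, and every row has at most $\Delta$ nonzero entries.
\smallskip

The positive constants $C$ and $\kappa$ of this section depend only on $\beta,\nu,\Delta$, and $C$ may change from line to line. For a positive vector $\w$, define the flux from $j$ to $i$ and the net flux into $i$ by
\begin{equation}
J_{ij}(\w)=(w_iw_j)^\beta(w_j-w_i),\qquad
F_i(\w)=\sum_ja_{ij}J_{ij}(\w)=w_i^\beta\Big(\sum_ja_{ij}w_j^\beta\Big)\big(f_i(\w)-w_i\big).\label{F}
\end{equation}
Since $J_{ij}=-J_{ji}$, Assumption 3 gives, for every $\x\in{\mathbb R}^N$,
\begin{equation}
\sum_ix_iF_i(\w)=\sum_{i<j}a_{ij}J_{ij}(\w)(x_i-x_j).\label{parts}
\end{equation}
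We compare this nonlinear flux with the linear flux of a vector $\x$ across a level $s$,
$$\Phi_s(\x)=\sum_{i,j:\ x_i<s\le x_j}a_{ij}(x_j-x_i).$$

\begin{lemma}\label{cut}
Under Assumptions 3 and 4, for every positive $\w$ and every $s>0$,
$$\Phi_s(\w^p)\le C\sum_i\Gamma_i(\w),\qquad\text{where }\ \Gamma_i(\w):=\big(f_i(\w)^p-w_i^p\big)_+.$$
\end{lemma}

\begin{proof}
The best agent observed by $i$ has weight at least $1/\Delta$ in $Q(\w)$. Hence $w_j\le\Delta f_i$ whenever $a_{ij}=1$. By \eqref{F},
$$F_i\le\Delta^{1+\beta}f_i^{2\beta}(f_i-w_i)_+\le\Delta^{1+\beta}\Gamma_i.$$
Call $(i,j)$ a cut edge if $a_{ij}=1$ and $w_i^p<s\le w_j^p$. Apply \eqref{parts} to the indicator of $\{i:w_i^p<s\}$. It shows that the positive numbers $J_{ij}$, summed over the cut edges, total at most $\Delta^{1+\beta}\sum_i\Gamma_i$.

If a cut edge has $w_j\le2\Delta w_i$, then $w_j^p-w_i^p\le pw_j^{2\beta}(w_j-w_i)\le p(2\Delta)^\beta J_{ij}$. If instead $w_j>2\Delta w_i$, then $f_i\ge w_j/\Delta>2w_i$, and so $w_j^p\le\Delta^pf_i^p\le2\Delta^p\Gamma_i$. Each $i$ lies on at most $\Delta$ edges, and the claim follows by summation.
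\end{proof}

We now account for the memory of the appraisals. Set $\uu(t)=\y(t)^p$ for $t\ge0$ and $\uu(t)={\bf 0}$ for $t<0$. For $\alpha>0$ let
$$V_\alpha(t)=\sum_i\big(u_i(t)\wedge\alpha\big).$$
Put $\mu=\nu/2$. For a bounded sequence $X(t)$, we denote its moving average by
$$\bar X(t)=\sum_{k\ge0}\mu(1-\mu)^kX(t-k).$$
We also write $\omega_{ik}=\lambda_i(1-\lambda_i)^{k-1}$ for $k\ge1$, with $0^0=1$, so that $\sum_k\omega_{ik}=1$.

\begin{lemma}\label{flux}
Under Assumptions 1--4, there is $\kappa>0$ such that, for all $t\ge0$ and $\alpha,s>0$,
$$\bar V_\alpha(t+1)-\bar V_\alpha(t)\ge\kappa\,\Phi_s(\uu(t)\wedge\alpha).$$
\end{lemma}

\begin{proof}
Let $\x(t)=\uu(t)\wedge\alpha$ and $\w(t)=\x(t)^{1/p}$, and put ${\bf f}({\bf 0})={\bf 0}$. Fix $i$ and $t$, and set
$$B_k=f_i(\w(t-k)),\qquad B=\sum_{k\ge1}\omega_{ik}B_k.$$
Parts ii) and iii) of Lemma \ref{basic} give $r_i(t)\ge B$. Since $B\le\alpha^{1/p}$, it follows that $w_i(t+1)\ge w_i(t)+\nu(B-w_i(t))_+$. For $w,h\ge0$ we have $(w+\nu h)^p-w^p\ge\nu^p((w+h)^p-w^p)$, as one sees by differentiating in $h$. Therefore
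\begin{equation}
\big(B^p-x_i(t)\big)_+\le\nu^{-p}\big(x_i(t+1)-x_i(t)\big).\label{own}
\end{equation}
Next, by convexity and by Lemma \ref{lip} in the Appendix,
\begin{align}
(B_0^p-B^p)_+&\le p\sum_{k\ge1}\omega_{ik}B_0^{p-1}(B_0-B_k)_+\le p\sum_{k\ge1}\omega_{ik}(B_0^p-B_k^p)_+\nonumber\\
&\le C\sum_ja_{ij}\sum_{k\ge1}\omega_{ik}\big(x_j(t)-x_j(t-k)\big)\nonumber\\
&=C\sum_ja_{ij}\sum_{k\ge1}(1-\lambda_i)^{k-1}\big(x_j(t+1-k)-x_j(t-k)\big).\label{lag}
\end{align}
All increments are nonnegative, and $(1-\lambda_i)^{k-1}\le2(1-\mu)^k$. Adding \eqref{own} and \eqref{lag} and summing over $i$, we obtain
$$\sum_i\Gamma_i(\w(t))\le C\sum_{k\ge0}\mu(1-\mu)^k\big(V_\alpha(t+1-k)-V_\alpha(t-k)\big)=C\big(\bar V_\alpha(t+1)-\bar V_\alpha(t)\big).$$
Lemma \ref{cut} completes the proof.
\end{proof}

Lemma \ref{flux} says that, below every level, the smoothed total of $\y^p$ grows at least at a constant multiple of the flux of a linear diffusion. This replaces the missing comparison principle.

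\begin{proposition}\label{upper}
Under Assumptions 1--4, for all $\theta\in(0,1/2]$,
$$T(\theta)\le C\big(H\theta^p+\tau\log(1/\theta)\big).$$
\end{proposition}

\begin{proof}
Normalize $\max_iy_i(0)=1$ and set $\sigma=\frac32\theta^p\le\frac34$. Since $\vol\ge2N$, identity \eqref{commute} gives
\begin{equation}
\E(\x)\ge\frac NH(x_i-x_j)^2\qquad\text{for all }\x,i,j.\label{res}
\end{equation}
We draw two consequences from Lemma \ref{flux}. Let $0\le\alpha'<\alpha$. An edge contributes to $\Phi_s(\uu\wedge\alpha)$ for a set of levels $s\in(\alpha',\alpha]$ whose length is the increment of $((\uu\wedge\alpha)-\alpha')_+$ along it, and its contribution is at least that increment. Averaging over $s$ thus yields
\begin{equation}
\bar V_\alpha(t+1)-\bar V_\alpha(t)\ge\frac{\kappa}{\alpha-\alpha'}\,\E\big(((\uu(t)\wedge\alpha)-\alpha')_+\big).\label{K1}
\end{equation}
Next, let
$$\Psi(t)=\sum_i(\sigma-u_i(t))_+^2=2\int_0^\sigma\big(N\alpha-V_\alpha(t)\big)\,d\alpha.$$
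Edge by edge, $\int_0^\sigma\Phi_\alpha(\uu\wedge\alpha)\,d\alpha=\frac12\E(\uu\wedge\sigma)$. Taking $s=\alpha$ in Lemma \ref{flux} and integrating, we get
\begin{equation}
\bar\Psi(t)-\bar\Psi(t+1)\ge\kappa\,\E(\uu(t)\wedge\sigma).\label{K2}
\end{equation}

{\em Step 1: a majority exceeds $\sigma$.} Set
$$t_0=\lfloor32H\sigma/\kappa\rfloor+1,\qquad h=\lceil4\tau/\kappa\rceil,\qquad k=\lceil\log_2(1/\sigma)\rceil,\qquad t_1=t_0+kh.$$
Suppose that at least $N/2$ agents have $u_i\le\sigma$ at time $t_1$, and hence at all earlier times. By \eqref{res} and by \eqref{K1} with $\alpha=1$, $\alpha'=0$, the quantity $\bar V_1$ gains at least $\kappa N/(16H)$ per step. Thus $\bar V_1(t_0)>2N\sigma$.

Let $\alpha\ge2\sigma$, and let $n_\alpha(t)$ be the number of agents with $u_i(t)\ge\alpha$. For $t\le t_1$, the vector $((\uu(t)\wedge\alpha)-\alpha/2)_+$ vanishes on at least half of the team and equals $\alpha/2$ on $n_\alpha(t)$ agents. By \eqref{poinc} and \eqref{K1},
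$$\bar V_\alpha(t+1)-\bar V_\alpha(t)\ge\frac{\kappa\,\alpha\,n_\alpha(t)}{4\tau}.$$
Now $n_\alpha$ is nondecreasing and $V_{2\alpha}-V_\alpha\le\alpha n_\alpha$. Hence, for $t+h\le t_1$,
$$\bar V_\alpha(t+h)\ge\bar V_\alpha(t)+\alpha n_\alpha(t)\ge\bar V_{2\alpha}(t).$$
Applying this for $\alpha=2^k\sigma,2^{k-1}\sigma,\dots,2\sigma$ gives
$$\bar V_{2\sigma}(t_1)\ge\bar V_{2^{k+1}\sigma}(t_0)=\bar V_1(t_0)>2N\sigma,$$
which is impossible. So more than half of the agents have $u_i>\sigma$ from time $t_1$ on.

{\em Step 2: the total deficit becomes small.} For $t\ge t_1$, \eqref{poinc} and \eqref{K2} give $\bar\Psi(t)-\bar\Psi(t+1)\ge\kappa\Psi(t)/(2\tau)$. Since $\Psi$ is nonincreasing, we also have
$$\bar\Psi(t)-\bar\Psi(t+1)=\mu\big(\bar\Psi(t)-\Psi(t+1)\big)\ge\mu\big(\bar\Psi(t)-\Psi(t)\big).$$
Together these imply $\bar\Psi(t+1)\le(1-1/\tau')\bar\Psi(t)$, with $\tau'=1/\mu+2\tau/\kappa$. As $\bar\Psi\le N\sigma^2$, we have $\bar\Psi(t_2)\le N\sigma^3$ at time $t_2=t_1+\lceil\tau'\log(1/\sigma)\rceil$.

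{\em Step 3: nobody is left behind.} Suppose that some agent has $y_i(t)<\theta$, that is, $u_i(t)<2\sigma/3$. By \eqref{res} and \eqref{K2}, $\bar\Psi$ then drops by at least $\kappa N\sigma^2/(9H)$ in one step. From time $t_2$ on, this can happen at most $9H\sigma/\kappa$ times. Hence $T(\theta)\le t_2+9H\sigma/\kappa$. The additive constants are absorbed because $\tau\ge1/(2\Delta)$ and $\theta\le1/2$.
\end{proof}

\section{Optimal learning time when observation is reciprocal}

We now drop Assumption 4 and show that no undirected network improves on the term $H\theta^p$. A nearly stationary profile is not enough for this purpose, because a system that does not preserve order may leave it quickly. We therefore study a capped process, and then choose an initial condition for which the cap is never reached.

Given $\z\ge{\bf 1}_N$ and $\varepsilon>0$, put ${\bf b}=\z+{\bf 1}_N$. The {\em capped process} starts from $\y(0)={\bf b}$ and $M(0)=Q({\bf b})$. It follows \eqref{M} and
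$$y_i(t+1)=\big(y_i(t)+\ell_i(r_i(t)-y_i(t))_+\big)\wedge(b_i+\varepsilon).$$
Its progress is $v_i(t)=y_i(t)-b_i\in[0,\varepsilon]$. The next lemma bounds the progress through the net fluxes \eqref{F} of the unshifted vector $\z$. The shift by ${\bf 1}_N$ weakens the preference for better neighbors, and this margin absorbs the lack of monotonicity.

\begin{lemma}\label{energy}
Under Assumptions 2 and 3, there is $\varepsilon\in(0,1]$, depending only on $\beta$ and $\nu$, with the following property. For every $\z\ge{\bf 1}_N$ and every integer $n\ge1$, there are numbers $\tilde v_i\in[v_i(n),2^pv_i(n)]$ such that the capped process satisfies
$$\frac1{8n}\sum_id_iv_i(n)^2\le\sum_iF_i(\z)\tilde v_i.$$
\end{lemma}

\begin{proof}
Let $\varepsilon_0$ and $C_0$ be given by Lemma \ref{edge} in the Appendix. Choose $\varepsilon\le\varepsilon_0$ such that
$$(1+\varepsilon)^\beta\le\tfrac{10}9,\qquad e^{4C_0\varepsilon}\le\tfrac{10}9,\qquad 64C_0\varepsilon\le\nu^2.$$
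In this proof we set $\y(t)={\bf b}$ and $v_i(t)=0$ for $t<0$. Then $m_{ij}(t)=\sum_{k\ge1}\omega_{ik}q_{ij}(\y(t-k))$. Define
$$c_{ij}=a_{ij}(b_ib_j)^\beta,\qquad \pi_i=\sum_jc_{ij}\ge d_i,\qquad g_i(t)=v_i(t+1)-v_i(t)\ge0.$$

{\em A bound for one agent.} Fix $i$ and $t$, and omit the argument $t$. Let
$$E_{jk}=\left(\frac{1+v_j(t-k)/b_j}{1+v_i/b_i}\right)^{\beta},\qquad\rho_k=\frac1{\pi_i}\sum_jc_{ij}E_{jk}\in\left[\tfrac9{10},\tfrac{10}9\right],$$
so that $q_{ij}(\y(t-k))=c_{ij}E_{jk}/(\pi_i\rho_k)$. Multiply the inequality of Lemma \ref{edge}, with $v'_j=v_j(t-k)$, by $c_{ij}$ and sum over $j$. This gives
$$\pi_i\rho_k\sum_jq_{ij}(\y(t-k))(y_j-y_i)\le Z_i+C_0\sum_jc_{ij}\big(v_j-v_j(t-k)\big)^2,$$
where
$$Z_i=(b_i/z_i)^{2\beta}F_i(\z)+\sum_jc_{ij}\big(v_j-v_i+C_0(v_j-v_i)^2\big)$$
does not depend on $k$. Let $\rho=(\sum_k\omega_{ik}/\rho_k)^{-1}\in[\frac9{10},\frac{10}9]$. Multiplying by $\rho\,\omega_{ik}/\rho_k$ and summing over $k$, we obtain
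$$\rho\,\pi_i(r_i-y_i)\le Z_i+2C_0W_i,\qquad W_i=\sum_{k\ge1}\omega_{ik}\sum_jc_{ij}\big(v_j-v_j(t-k)\big)^2.$$
If $g_i>0$, then $g_i\le r_i-y_i$, and therefore
\begin{equation}
\tfrac9{10}\pi_ig_i\le Z_i+2C_0W_i.\label{one}
\end{equation}

{\em Removing the quadratic term.} We use the classical Cole--Hopf substitution $\phi_i=(e^{4C_0v_i}-1)/(4C_0)$. Since $e^x\ge1+x+x^2/4$ for $x\ge-1$,
$$e^{4C_0v_i}\big(v_j-v_i+C_0(v_j-v_i)^2\big)\le\phi_j-\phi_i.$$
The increment $G_i=\phi_i(t+1)-\phi_i(t)$ lies in $[g_i,\frac{10}9g_i]$, so $g_i\le e^{4C_0v_i}G_i\le2g_i\le2\varepsilon$. Multiplying \eqref{one} by $e^{4C_0v_i}G_i$ yields
\begin{equation}
\tfrac34\pi_iG_i^2\le(b_i/z_i)^{2\beta}e^{4C_0v_i}G_iF_i(\z)+G_i\sum_jc_{ij}(\phi_j-\phi_i)+4C_0\varepsilon W_i.\label{two}
\end{equation}
This inequality also holds, trivially, when $g_i=0$.

{\em Summation.} Let $\Sigma=\sum_{t=0}^{n-1}\sum_i\pi_iG_i(t)^2$, and sum \eqref{two} over $i$ and $0\le t<n$. The first term on the right becomes $\sum_iF_i(\z)\tilde v_i$, with
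$$\tilde v_i=(b_i/z_i)^{2\beta}\sum_{t=0}^{n-1}e^{4C_0v_i(t)}G_i(t)\in[v_i(n),2^pv_i(n)].$$
For the second term, let $\E_c$ be the form $\E$ with the symmetric weights $c_{ij}$. Then
$$\sum_iG_i\sum_jc_{ij}(\phi_j-\phi_i)=\tfrac12\big(\E_c(\phi(t))-\E_c(\phi(t+1))+\E_c(G)\big).$$
As $G\ge0$, we have $\E_c(G)\le\sum_i\pi_iG_i^2$. As $\phi(0)={\bf 0}$, the second term contributes at most $\Sigma/2$.

For the third term, the Cauchy--Schwarz inequality gives
$$\sum_{t=0}^{n-1}\big(v_j(t)-v_j(t-k)\big)^2\le k^2\sum_{t=0}^{n-1}G_j(t)^2,$$
while $\sum_k\omega_{ik}k^2\le2/\nu^2$. By the symmetry of $c_{ij}$, the third term contributes at most $8C_0\varepsilon\nu^{-2}\Sigma\le\Sigma/8$.

We conclude that $\Sigma/8\le\sum_iF_i(\z)\tilde v_i$. Finally, $\Sigma\ge\sum_id_iv_i(n)^2/n$, again by Cauchy--Schwarz.
\end{proof}

\begin{proposition}\label{lower}
Under Assumptions 1--3, there is $c>0$, depending only on $\beta$ and $\nu$, such that $T(\theta)\ge cH\theta^p$ for all $\theta\in(0,1/2]$.
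\end{proposition}

\begin{proof}
Take $\varepsilon$ from Lemma \ref{energy} and $o$ from \eqref{target}, and set
$$K=\frac3\theta,\qquad\gamma=\frac{17K^p}H,\qquad n=\left\lfloor\frac{\varepsilon}{16\cdot4^p\gamma}\right\rfloor.$$
It suffices to prove $T(\theta)\ge n+1$, which gives the claim with $c=\varepsilon/(272\cdot12^p)$. We may assume $n\ge1$.

{\em Step 1: choice of the initial condition.} Let ${\mathcal Z}=\{\z\in[1,K]^N:z_o=K\}$. For $\z\in{\mathcal Z}$, let $v_i=v_i(n)$ be the progress of the capped process, which is a continuous function of $\z$. Define
$$\psi_i=\frac{4(K^p+\gamma)}\varepsilon\,d_i\Big(v_i-\frac\varepsilon2\Big)_+,\qquad X_i=F_i(\z)-\gamma d_i+\psi_i.$$
Consider the map of ${\mathcal Z}$ into itself that replaces each $z_i$, $i\ne o$, by the point of $[1,K]$ nearest to $z_i+X_i$. By Brouwer's theorem it has a fixed point $\z$, which we fix from now on.

An agent with $z_i=K$ starts at the maximum. It therefore has $v_i=0$ and $F_i(\z)\le0$, and hence $X_i<0$. At a fixed point this is impossible for $i\ne o$. Consequently, for all $i\ne o$,
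\begin{equation}
X_i\le0,\qquad\text{with equality if }z_i>1.\label{VI}
\end{equation}
Since $|F_i(\z)|\le d_iK^p$, \eqref{VI} implies $\psi_i\le d_i(K^p+\gamma)$, that is, $v_i\le3\varepsilon/4$. Also $v_o=0$. So the cap is not reached, and up to time $n$ the capped process is a trajectory of \eqref{M}--\eqref{Y}.

{\em Step 2: some agent has $z_i=1$.} Suppose not. Then $F_i(\z)=\gamma d_i-\psi_i$ for all $i\ne o$, while $\tilde v_o=\psi_o=0$. Moreover $\tilde v_i\ge\varepsilon/2$ whenever $\psi_i>0$. Lemma \ref{energy} gives
$$\frac\varepsilon2\sum_i\psi_i\le\sum_id_i\Big(2^p\gamma v_i-\frac{v_i^2}{8n}\Big)\le2n\,4^p\gamma^2\,\vol.$$
By the choice of $n$, $\sum_i\psi_i\le\gamma\,\vol/4$.

We apply \eqref{parts} twice. First take $x_i=K^p-z_i^p$, so that $x_o=0$. The flux $J_{ij}=J_{ij}(\z)$ has the sign of $x_i-x_j=z_j^p-z_i^p$ and no larger absolute value. Hence
$$\sum_{i<j}a_{ij}J_{ij}^2\le\sum_ix_iF_i(\z)\le\gamma K^p\,\vol.$$
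Then take $\chi_i=h_{io}\in[0,H]$. We have $\chi_o=0$ and $\sum_ja_{ij}(\chi_i-\chi_j)=d_i$ for $i\ne o$, so $\E(\chi)=\sum_id_i\chi_i\le H\,\vol$. By \eqref{target} and Cauchy--Schwarz,
$$\frac{\gamma H\,\vol}4\le\sum_i\chi_i(\gamma d_i-\psi_i)=\sum_{i<j}a_{ij}J_{ij}(\chi_i-\chi_j)\le\vol\sqrt{\gamma K^pH}.$$
This says that $\gamma H\le16K^p$, contradicting the definition of $\gamma$.

{\em Step 3: conclusion.} An agent with $z_i=1$ has $y_i(n)\le2+\varepsilon\le3<\theta(K+1)$, whereas $\max_ky_k(0)=K+1$. After division by $K+1$, the initial condition satisfies Assumption 1. Thus $T(\theta)\ge n+1$.
\end{proof}

Combining Propositions \ref{upper} and \ref{lower}, we obtain the main result. For the appraisal rule of \cite{DPV}, the exponent $1+2\beta$ equals $3$.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold and let $\theta\in(0,1/2]$.
\begin{itemize}
\item[i)] For arbitrary degrees and weights, with $c=c(\beta,\nu)>0$,
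$$T(\theta)\ge cH\theta^{1+2\beta}\ge\tfrac c2N\theta^{1+2\beta}.$$
\item[ii)] If Assumption 4 also holds, then, with $C=C(\beta,\nu,\Delta)$,
$$cH\theta^{1+2\beta}\le T(\theta)\le C\big(H\theta^{1+2\beta}+\tau\log(1/\theta)\big).$$
\item[iii)] If moreover the network is an expander, that is, $\tau\le\tau_0$, then
$$T(\theta)\asymp N\theta^{1+2\beta}+\log N,$$
with constants depending only on $\beta,\nu,\Delta,\tau_0$. Hence, whenever $N\theta^{1+2\beta}\ge\log N$, such a network minimizes $T(\theta)$ up to a constant factor among all undirected networks on $N$ agents.
\end{itemize}
\end{theorem}

\begin{proof}
Parts i) and ii) follow from the two propositions and \eqref{Hbounds}. In iii), \eqref{Hbounds} gives $H\asymp N$. The upper bound follows from ii) when $\theta\ge N^{-1/p}\wedge\frac12$, since then $\log(1/\theta)\le\log N$. For smaller $\theta$ it follows from the monotonicity of $T$.

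It remains to prove the logarithmic lower bound. Start with one agent at level $1$ and all others at level $\theta/2$. At time $t$, only agents within distance $t$ of the expert can be above $\theta/2$, and there are at most $\Delta^t$ of them. Hence $T(\theta)\ge\log N/\log\Delta$.
\end{proof}

\begin{example}
Let $\beta=1$, and consider one expert at level $1$ among $N-1$ novices at level $\theta/2$, with unprejudiced appraisals and $\theta=N^{-1/3}$. By the proof of Proposition \ref{full}, the fully informed team needs at least $N^{1/3}/4$ steps to double the skill of the novices. If each agent observes only itself and its three neighbors in a cubic expander \cite{HLW}, then $O(\log N)$ steps suffice, wherever the expert is placed.

Expansion is not necessary for a gain. On the three-dimensional torus, $H\asymp N$ and $\tau\asymp N^{2/3}$ \cite{LP}. Theorem \ref{main} gives $T(N^{-1/10})\asymp N^{7/10}$, against $N^{8/10}$ under full information.
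\end{example}

\begin{remark}
The gain concerns small $\theta$, that is, teams in which the expert is far ahead of the novices. For fixed $\theta$, the fully informed team and the expander both need a time of order $N$.
\end{remark}

\section{Learning time when observation is not reciprocal}

Assumption 3 cannot be removed from Proposition \ref{lower}. Let $N=2^k$, label the agents by the residues modulo $N$, and let agent $i$ observe $i$, $2i$ and $2i+1$, with unit weights. This is the de Bruijn graph with self-loops.

\begin{proposition}\label{directed}
Let $\beta=1$ and $k\ge4$. Under Assumptions 1 and 2, the de Bruijn network satisfies
$$T(N^{-0.29})\le\lceil493/\nu\rceil\log_2N,$$
while every undirected network has $T(N^{-0.29})\ge cN^{0.13}$, with $c>0$ depending only on $\nu$.
\end{proposition}

\begin{proof}
Suppose that $i$ observes $j$, that $y_j\ge Y$, and that $y_i<0.82Y$. Let $\w=\y\wedge Y$. Agent $i$ observes at most one agent $h$ besides itself and $j$, and $w_h(w_h-y_i)\ge-y_i^2/4$. By Lemma \ref{basic} iii),
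$$f_i(\y)-y_i\ge f_i(\w)-y_i\ge\frac{Y(Y-y_i)-y_i^2/4}{3Y}\ge\frac Y{300}.$$
By Lemma \ref{drift} with $S=\{i\}$, agent $i$ reaches $0.82Y$ at most $\lceil493/\nu\rceil$ steps after $j$ reaches $Y$. Every agent is linked to the best one by a chain of at most $k$ observations, and $0.82^k\ge N^{-0.29}$. This proves the first claim. The second is Theorem \ref{main} i).
\end{proof}

\section{Conclusions}

With appraisals proportional to expertise and responsive agents, a fully informed team obeys a square law. A team with few, reciprocal and unweighted observations obeys a cube law, up to a mixing term, and no undirected network improves on that exponent. The full information assumed in \cite{DPV} is therefore not the best case: when skills are widely dispersed, comparisons within small groups pass on the knowledge of an expert more quickly.

Two questions remain open. The first is the best exponent over directed networks, for which Proposition \ref{directed} shows that the cube law is not a barrier. The second is a two-sided estimate for undirected networks of growing degree, interpolating between Proposition \ref{full} and Theorem \ref{main}.

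\appendix

\section*{Technical Lemmas}

\begin{lemma}\label{lip}
Let $\A\in\{0,1\}^{N\times N}$ have positive diagonal. Let $\w\le\w'$, where $\w'$ is positive and $\w$ is either positive or zero, and put ${\bf f}({\bf 0})={\bf 0}$. Then
$$f_i(\w')^p-f_i(\w)^p\le e^2(1+\beta)\sum_ja_{ij}\big((w_j')^p-w_j^p\big).$$
\end{lemma}

\begin{proof}
For $\w={\bf 0}$ the claim holds because $f_i(\w')$ is an average of the observed entries. At a positive vector,
$$\frac{\partial f_i}{\partial w_j}=q_{ij}(\w)\Big(1+\beta-\beta\frac{f_i}{w_j}\Big)\le(1+\beta)a_{ij}.$$
If this derivative is positive, then $f_i<(1+1/\beta)w_j$, and so $f_i^{p-1}\le e^2w_j^{p-1}$. In every case, $\partial(f_i^p)/\partial w_j\le e^2(1+\beta)a_{ij}\,p\,w_j^{p-1}$. Integrate along the segment from $\w$ to $\w'$.
\end{proof}

\begin{lemma}\label{edge}
There are $\varepsilon_0\in(0,1]$ and $C_0>0$, depending only on $\beta$, with the following property. Let $z_i,z_j\ge1$, $b_i=z_i+1$, $b_j=z_j+1$ and $v_i,v_j,v_j'\in[0,\varepsilon_0]$, and set
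$$E=\left(\frac{1+v_j'/b_j}{1+v_i/b_i}\right)^\beta,\qquad R=\left(\frac{z_j/b_j}{z_i/b_i}\right)^\beta.$$
Then
$$E\,(z_j-z_i+v_j-v_i)\le R\,(z_j-z_i)+(v_j-v_i)+C_0\big((v_j-v_i)^2+(v_j-v_j')^2\big).$$
\end{lemma}

\begin{proof}
Let $c_1>0$ and $C_1$ be the minimum and the maximum of the derivative of $x^\beta$ on $[1/2,2]$, and take $\varepsilon_0=c_1/(2C_1)$. Both $E^{1/\beta}$ and $R^{1/\beta}$ lie in $[1/2,2]$. Set
$$\delta=z_j-z_i,\quad\eta=v_j-v_i,\quad\eta'=v_j'-v_i,\quad\xi=\frac1{b_i}-\frac1{b_j}=\frac\delta{b_ib_j},\quad X=\frac{|\delta|}{\sqrt{b_ib_j}}.$$
Then $\xi\delta=X^2$, $|\xi|\le X$ and $|\delta|/\max\{b_i,b_j\}\le X$. Since $R^{1/\beta}=1+\xi/(1-1/b_i)$, we have $(R-1)\delta\ge c_1X^2$. Also,
$$|E-1|\le C_1\Big|\frac{v_j'}{b_j}-\frac{v_i}{b_i}\Big|\le C_1\Big(\frac{|\eta'|}{\max\{b_i,b_j\}}+\varepsilon_0|\xi|\Big).$$
It follows that
\begin{align*}
E(\delta+\eta)-R\delta-\eta&=(E-1)(\delta+\eta)-(R-1)\delta\\
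&\le C_1X(|\eta|+|\eta'|)+C_1|\eta\eta'|-\frac{c_1}2X^2\\
&\le\frac{C_1^2}{2c_1}(|\eta|+|\eta'|)^2+C_1|\eta\eta'|.
\end{align*}
The claim follows from $|\eta'|\le|\eta|+|v_j-v_j'|$.
\end{proof}

\end{document}
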